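# Spread against Scale: The Price of Embedding Orthogonal Vectors into Attention

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for attention at constant precision embed Orthogonal Vectors in dimension $D$ into $2^p$ attention instances, with a gap $\Delta$ in the logits. Such an embedding can be measured by the spread $W$ of its logits or by its scale $\sigma$, the product of the query and key norms. We ask how much of one can be traded for the other. We prove, unconditionally, that every embedding satisfies
$$\sqrt{W/\Delta}\,\cdot\,\ln(2+\sigma/W)\;=\;\Omega\big(\min\{\sqrt D,\ D/(p+1)\}\big),$$
and that the whole tradeoff curve is attained up to a factor $O(\ln(2+D/(p+1)))$. The lower bound also holds with the head dimension in place of $\sigma/W$.

For $p\ge\sqrt D$, the resulting bound on $\sigma/\Delta$ is the fourth power of a recent barrier of Li. The theorem determines, up to a factor $\log\log n$, the entry bound that vector-by-vector reductions can reach. It shows that for all such reductions, logarithmic spread in dimension $n^{o(1)}$ needs clause exponent below 2. It also shows that the Abboud–Ron-Zewi reduction to approximate closest pair is optimal among them up to logarithmic factors. The proof rotates the singular values of a matrix in the complex plane. This flow almost commutes with every embedding, yet it moves mass from disjoint pairs to intersecting pairs.

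**Contents.** 1 Introduction · 2 Preliminaries · 3 The lower bound · 4 Embeddings that meet the bound · 5 What reductions can reach · 6 Related work and open problems · A Roadmap of the appendix · B Proofs for Section 3 · C Proofs for Sections 4 and 5

## 1 Introduction

Attention on $n$ tokens averages value vectors with weights proportional to the exponentials of the logits $\langle q_i,k_j\rangle$. Alman and Song [AS23] located the onset of quadratic time at entries of size $\Theta(\sqrt{\log n})$, and Haverbeck et al. [HAPM+26] extended the hardness to constant precision. Li [Li26] measured instances by their *spread*, the largest difference of two logits in a row, and found the threshold at spread $\ln n$.

These results start from Orthogonal Vectors (OV) in dimension $O(\log n)$. Since the refutation of SETH, satisfiability supplies OV only in dimension $D=(2\log n)^{c_0}$, where $c_0>1$ is the *clause exponent* of the hard formulas. There the two measures behave differently. For $c_0<2$, Li keeps the spread at $O(\log n)$ by using very long vectors. He also proves that his kind of reduction needs entries of size $(\log n)^{(1+c_0)/4-o(1)}$.

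So a reduction can buy a small spread with large norms. This paper determines the exchange rate. The smallest entries and the smallest spread turn out to be the two ends of a single curve.

### 1.1 Results

A *gap embedding* maps each $a,b\in\{0,1\}^D$ to a query and a key in each of $2^p$ copies. An orthogonal pair reaches a threshold in some copy, and every other pair stays $\Delta$ below the threshold in all copies. Let $W$ be the spread, $\sigma$ the product of the largest query norm and the largest key norm, and $d$ the dimension. With $\tau=D/(p+1)$, put
$$\Lambda=\min\{\sqrt D,\ \tau\},\qquad \Lambda_+=\min\{\sqrt D,\ \tau\ln(2+\tau)\}.$$

**Theorem A** (The tradeoff; Corollary 3.5 and Theorem 4.2)**.**

*(i) Every gap embedding satisfies $\sqrt{W/\Delta}\,\ln(2+\min\{\sigma/W,\,d\})=\Omega(\Lambda)$. In particular, $\sigma/\Delta=\Omega(\Lambda^2)$.*

*(ii) For $p<D$ and every integer $1\le r\le\Lambda_+$ there is a gap embedding with $W\le1$, $\Delta=\Omega(r^2/\Lambda_+^2)$ and $\sigma\le e^{O(r)}$. It satisfies $\sqrt{W/\Delta}\,\ln(2+\sigma/W)=O(\Lambda_+)$.*

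Thus dividing the spread by $r^2$ costs a factor exponential in $r$ in the norms. For $p+1\le\sqrt D$ the two parts match up to constants, so that many index bits give no asymptotic advantage over a single copy.

The theorem reaches beyond gap embeddings. Call a reduction *local* if each query and each key depends on a single input vector (Definition 5.1). Its values and its decoder are arbitrary, and the decoder may be adaptive.

**Theorem B** (Attention; Proposition 5.2 and Corollary 5.3)**.** *Fix $c_0>1$, $\beta\ge0$ and $\gamma>0$ with $\beta+\gamma<1$. Consider local reductions from OV in dimension $\lceil(2\log n)^{c_0}\rceil$ to at most $n^\gamma$ attention instances at precision $n^{-\beta}/6$.*

*(i) The least possible entry bound, in the normalization of [AS23], is $(\log n)^{\min\{c_0-1/2,\ (c_0+1)/2\}}$, up to a factor $O(\log\log n)$.*

*(ii) Spread $O(\log n)$ forces $\ln d=\Omega\big((\log n)^{\min\{c_0-1,\ c_0/2\}}\big)$. In particular, $d=n^{o(1)}$ forces $c_0<2$.*

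**Theorem C** (Closest pair; Corollary 5.4)**.** *Fix $c\ge1$ and $\gamma\in(0,1)$, and let $n$ be large. A vector-by-vector embedding of OV in dimension $c\log n$ into $n^\gamma$ instances of $(1+\delta)$-approximate closest pair in $\ell_s$, with $1\le s\le2$ and $\delta\le1$, has $\delta=O((\gamma/c)^2)$. In $\ell_2$, the gap $\delta=\Omega\big((\gamma/c)^2/\ln^2(2+c/\gamma)\big)$ is attained.*

| Quantity | Earlier barrier | Earlier construction | Barrier proved here |
|---|---|---|---|
| $\sigma/\Delta$ | $\tilde\Omega(\sqrt\tau)$ [Li26] | $\min\{D,\tilde O(\tau^2)\}$ [AR23] | $\Omega(\min\{D,\tau^2\})$ |
| $\ln d$ at spread $O(\log n)$, $c_0<2$ | one construction only [Li26, Remark 5.4] | $\tilde O((\log n)^{c_0-1})$ [Li26] | $\Omega((\log n)^{c_0-1})$ |
| closest-pair gap $\delta$ | none stated, to our knowledge | $\tilde\Omega((\gamma/c)^2)$ [AR23] | $O((\gamma/c)^2)$ |

Table 1: Vector-by-vector reductions from OV. A tilde hides factors polylogarithmic in the displayed quantity.

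### 1.2 What is new

The main contribution is Theorem A(i) and its proof. Li's barrier [Li26, Theorem D] turns an embedding into a Merlin–Arthur protocol and applies Klauck's bound [Kla03]. It says nothing about the spread, and it is polynomially far from the constructions. Theorem A(i) covers both parameters and closes that gap. It also answers [Li26, Open Problem 3] negatively: for $D=(2\log n)^2$, $p=O(\log n)$ and $W=O(\Delta)$, the dimension must be $n^{\Omega(1)}$.

The passage from local reductions to gap embeddings is also new, though simple. The upper bounds are a modest refinement of known ones. They use the protocol of Aaronson and Wigderson [AW09], the algebraic-geometry codes of Rubinstein's version [Rub18], the squared residuals of [CW19, AR23], and Chebyshev amplification as in [Val15]. We add a unique-neighbor argument that allows a fixed field.

Our barriers concern reductions that handle arbitrary OV instances one vector at a time. They do not restrict reductions that exploit the structure of a formula.

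**Organization.** Section 2 fixes notation. Sections 3 and 4 prove the two parts of Theorem A, and Section 5 derives Theorems B and C. Longer proofs appear in Appendices B and C, in Lamport's structured format [Lam12].

**AI disclosure.** An AI system wrote this paper. The proofs have not been refereed or checked by machine.

## 2 Preliminaries

We identify a Boolean vector with its support, so orthogonal means disjoint. The symbol $\log$ has base 2, and entropies are in nats. Except in Theorem B and Corollary 5.3, the symbols $O$ and $\Omega$ hide absolute constants.

### 2.1 Gap embeddings and their parameters

**Definition 2.1** ([Li26, Definition 5.5])**.** Let $D\ge1$ and $\Delta>0$. A *gap embedding* consists of maps $q,k:\{0,1\}^p\times\{0,1\}^D\to\mathbb R^d$ and real thresholds $h(\mu,a)$. Its logits $\ell_\mu(a,b)=\langle q(\mu,a),k(\mu,b)\rangle$ must satisfy:

- (G1) if $a\cap b=\emptyset$, then $\ell_\mu(a,b)\ge h(\mu,a)$ for some $\mu$;
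- (G2) otherwise, $\ell_\mu(a,b)\le h(\mu,a)-\Delta$ for every $\mu$.

Its *scale* is $\sigma=\max\|q\|_2\cdot\max\|k\|_2$. Its *spread* is $W=\max_{\mu,a,b,b'}(\ell_\mu(a,b)-\ell_\mu(a,b'))$.

Always $\Delta\le W\le2\sigma$. In the normalization $\langle q,k\rangle/d$ of [AS23], entries bounded by $B$ give $\sigma\le B^2$.

### 2.2 Matrices

Matrices are complex. We write $\langle\phi,\psi\rangle=\operatorname{tr}\phi^*\psi$, with Frobenius norm $\|\cdot\|$, trace norm $\|\cdot\|_1$ and entrywise product $\circ$. A *contraction* has operator norm at most 1.

A *tile* is a matrix with entries $u(x)v(y)$, where $|u|,|v|\le1$. Let $\nu(F)$ be the least $\sum_j|c_j|$ over all ways to write $F$ as a combination of tiles with coefficients $c_j$. The norm $\nu$ is submultiplicative under $\circ$. The map $\psi\mapsto F\circ\psi$ increases the operator norm and the trace norm by a factor of at most $\nu(F)$.

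The Chebyshev polynomial $T_k$ is bounded by 1 on $[-1,1]$ and increases on $[1,\infty)$. Its closed form and its recurrence give
$$T_k(1+u)\ge2^{k\sqrt u-1}\quad(0\le u\le1),\qquad \nu(T_k(F))\le(2\nu(F)+1)^k,\tag{1}$$
where polynomials act on matrices entrywise.

### 2.3 Imported theorems

**Imported Theorem 2.2** (Grothendieck's inequality; see [LS09])**.** *If $F(x,y)=\langle q_x,k_y\rangle$ for real vectors, then $\nu(F)\le2\max\|q_x\|_2\max\|k_y\|_2$.*

**Imported Theorem 2.3** (Entropy inequalities; see [Wat18])**.** *Conditional von Neumann entropy is subadditive: $H(Z_1\cdots Z_m|\mathsf E)\le\sum_iH(Z_i|\mathsf E)$. For positive semidefinite $\rho,\rho'$ of equal trace, $\mathrm{KL}(\rho\|\rho')=\operatorname{tr}\rho(\ln\rho-\ln\rho')$ satisfies*
$$\mathrm{KL}(\rho\|\rho')\ge\frac{\|\rho-\rho'\|_1^2}{2\operatorname{tr}\rho},\qquad \mathrm{KL}(\rho\|\rho')\ge\|\sqrt\rho-\sqrt{\rho'}\|^2.$$

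The last bound follows by expanding in the two eigenbases and using $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$.

**Imported Theorem 2.4** ([Rub18, Theorem 2.4], in the form of [AR23, Theorem 2.6])**.** *There is a finite field $\mathbb F$ with the following property. For every $m$ there is an explicit systematic linear code $\mathcal C:\mathbb F^m\to\mathbb F^{m'}$ with $m'\le10m$. All coordinatewise products of two of its codewords lie in an explicit linear code $\mathcal C_\star\subseteq\mathbb F^{m'}$ of relative distance at least $1/10$.*

## 3 The lower bound

Until Corollary 3.5, let $D$ be a positive multiple of 30. Rows are indexed by all sets $x\subseteq[D]$, and columns by the $N=\binom D{D/3}$ sets $y$ of size $D/3$. The projection $\Pi$ sets the entries at intersecting pairs to zero. The normalized disjointness matrix is
$$\Psi(x,y)=N^{-1/2}\,2^{-D/3}\,[x\cap y=\emptyset],\qquad\|\Psi\|=1.$$
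One copy of a gap embedding serves a $2^{-p}$ fraction of the disjoint pairs, so it suffices to study a single matrix.

**Theorem 3.1.** *There is $\alpha>0$ with the following property. Let $L$ have entries in $[-1,1]$ and $\nu(L)\le\Gamma$, where $\Gamma\ge1$. Suppose that $L\le0$ on all intersecting pairs, and that $L\ge\theta>0$ on at least a $2^{-p}$ fraction of the disjoint pairs. Then $(1+\ln\Gamma)/\sqrt\theta\ge\alpha\Lambda$.*

### 3.1 A flow that almost commutes with every embedding

For a matrix with singular value decomposition $\psi=\sum_js_ju_jv_j^*$, $s_j>0$, and for real $t$, put
$$\psi_t=\sum_js_j^{1+\mathrm it}u_jv_j^*.$$

**Lemma 3.2** (Flow)**.** *Let $\|\phi\|,\|\psi\|\le2$ and $|t|\le1$.*

*(a) $\psi_t\psi_t^*=\psi\psi^*$, $\psi_t^*\psi_t=\psi^*\psi$ and $(\psi_{-t})_t=\psi$. The flow acts separately on the blocks of a direct sum.*

*(b) $\|\psi_t-\phi_t\|\le2\|\psi-\phi\|$.*

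*(c) Let $\mathcal T$ be a linear map on matrices with norm at most 1 for the Frobenius norm, and at most $\Gamma\ge1$ for the operator and trace norms. Then $\Theta(t)=\langle\phi_t,\mathcal T\psi_t\rangle$ satisfies $|\Theta'|=O(\omega)$ and $|\Theta''|=O(\omega^2)$, where $\omega=1+\ln\Gamma$.*

*(d) For contractions $U$ and $V$, $\|(U\psi V)_t-U\psi_tV\|=O(|t|)$.*

This is a finite-dimensional commutator estimate of the kind introduced by Rochberg and Weiss [RW83]. We apply it blockwise. For $J\subseteq[D]$, group the columns of $\psi$ by $y\cap J$ and let each group flow separately. Call the result $\psi_{J,t}$.

### 3.2 The flow creates intersections

**Lemma 3.3** (Leakage)**.** *There are $\delta_1,\kappa_1>0$ such that the following holds for large $D$. Let $\psi=F\circ\Psi$ have norm 1, where $F$ is a sum of at most $e^{\delta_1D}$ tiles. Then some $J$ satisfies $\|(1-\Pi)\psi_{J,t}\|\ge\kappa_1$ for both $t=\pm D^{-1/2}$.*

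*Proof idea.* On the matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, the flow fills the empty corner at a constant rate. A sum of few tiles carries little information about a typical coordinate, so this remains true for many coordinates $i$ of $\psi$. We detect the new mass on pairs with $x\cap y=\{i\}$. These sets of pairs are disjoint for different $i$, so $\Omega(D)$ contributions of size $\Omega(t^2)$ add up. □

### 3.3 Iterating the flow

To repeat the step, we need a property that survives the flow. Call $\chi$ *$R$-tame* if each column has squared norm at most $R/N$ and
$$\chi\chi^*\preceq\sum_{j}G_j\Psi\Psi^*G_j^*$$
for some list of at most $R$ diagonal contractions $G_j$.

**Lemma 3.4** (Tame matrices)**.**

*(a) $\Psi$ is 1-tame. If $\chi$ is $R$-tame, then so is $\chi_{J,t}$. If also $F$ is a sum of $R'$ tiles, then $F\circ\chi$ is $R'^2R$-tame.*

*(b) There is $\delta_2>0$ such that the following holds for large $D$. If $\chi$ is $e^{\delta_2D}$-tame, then $\|\Pi\chi-F\circ\Psi\|\le3e^{-\delta_2D}$ for a sum $F$ of at most $e^{\delta_1D/2}$ tiles.*

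*Proof idea for Theorem 3.1.* Suppose the bound fails. A Chebyshev polynomial in $L$ gives a tame unit matrix $\psi$ on disjoint pairs such that $L$ has mean $\Omega(\theta)$ under $|\psi|^2$. Flowing for time $D^{-1/2}$, in the better direction, lowers this mean by only $O(\omega^2/D)$. But a constant part of the mass now lies where $L\le0$. Discarding that part multiplies the mean by a constant greater than 1. After $O(\log D)$ rounds the mean exceeds 1, which is impossible. □

**Corollary 3.5.** *Every gap embedding satisfies $\sqrt{W/\Delta}\,\ln(2+\min\{\sigma/W,d\})=\Omega(\Lambda)$ and $\sigma/\Delta=\Omega(\Lambda^2)$.*

*Proof.* For $D<30$, use $W\ge\Delta$. Otherwise set at most 29 coordinates to zero, so that 30 divides $D$. This changes $\Lambda$ by at most a factor 2.

Choose $\mu$ that witnesses (G1) for a $2^{-p}$ fraction of the disjoint pairs $(x,y)$. For $x\ne\emptyset$ let $g(x)=\max\{\ell_\mu(x,b):x\cap b\neq\emptyset\}$ and $L(x,y)=(\ell_\mu(x,y)-g(x))/W$. Let $L(\emptyset,y)=1$. Then $L$ satisfies the entrywise conditions of Theorem 3.1 with $\theta=\Delta/W$.

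Imported Theorem 2.2 gives $\nu(L)\le3\sigma/W+1$. Also $\nu(L)\le\operatorname{rank}L\le d+2$. To see this, choose a column basis of maximum volume; by Cramer's rule, every column is a combination of it with coefficients in $[-1,1]$. This proves the first bound. The second follows because $\ln^2(2+u)=O(u)$ for $u=\sigma/W\ge1/2$. □

## 4 Embeddings that meet the bound

**Lemma 4.1** (Penalties)**.** *For $p<D$ there are $d\le\mathrm{poly}(D)$ and vectors $u(\mu,a),v(b)\in[-1,1]^d$, indexed by $\mu\in\{0,1\}^p$, such that $P_\mu(a,b)=\langle u(\mu,a),v(b)\rangle/d$ lies in $[0,1]$ and satisfies:*

*(i) if $a\cap b=\emptyset$, then $P_\mu(a,b)=0$ for some $\mu$;*

*(ii) otherwise, $P_\mu(a,b)=\Omega(\Lambda_+^{-2})$ for every $\mu$.*

*The vectors are computable in time $\mathrm{poly}(D)$, after one random choice that succeeds with probability at least $0.9$.*

*Proof idea.* The term $|a\cap b|/D$ penalizes large intersections. A small intersection is isolated by a row of one of four random arrangements of the coordinates. A code then forces $\mu$ to misreport many counters, and we charge the squared errors. □

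**Theorem 4.2.** *For $p<D$ and every integer $1\le r\le\Lambda_+$ there is a gap embedding with $W\le1$, $\Delta=\Omega(r^2/\Lambda_+^2)$, $\sigma\le e^{O(r)}$ and $\sqrt{W/\Delta}\,\ln(2+\sigma/W)=O(\Lambda_+)$.*

*Proof.* For $z=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, let
$$f(z)=1-\frac{\sin^2((r+1)\vartheta)}{(r+1)^2\sin^2\vartheta}=\operatorname*{avg}_{0\le j,k\le r}\big(1-T_{|j-k|}(1-2z)\big)=\operatorname*{avg}_{0\le j,k\le r}2\sin^2((j-k)\vartheta).$$
This polynomial maps $[0,1]$ to itself and has $f(0)=0$. If $(r+1)\sin\vartheta\ge2$, then $f\ge3/4$. Otherwise $\vartheta\le\pi/(r+1)$, and the terms with $|j-k|\le(r+1)/2$ give $f=\Omega(r^2z)$.

Use the logits $-f(P_\mu)$ with threshold 0. By (1), they have $\nu\le1+7^r$. A tile decomposition then gives queries and keys of norm at most $\sqrt{1+7^r}$. Finally, $\sqrt W\ln(2+\sigma/W)\le\ln(2+\sigma)+1$ for $W\le1$. □

## 5 What reductions can reach

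### 5.1 Local reductions are gap embeddings

**Definition 5.1** (Local reduction)**.** A *local reduction* has maps $q,k$ as in Definition 2.1. For a list $\mathbf b=(b_1,\dots,b_n)$, copy $\mu$ has the keys $k(\mu,b_j)$, with values depending on $(\mu,j,b_j)$. It may have further keys and values that depend only on $\mu$. All value entries lie in $[-1,1]$. Let $o_\mu(a,\mathbf b)$ be the attention output of the query $q(\mu,a)$.

The reduction *works at precision* $\varepsilon\le1$ if, whenever $a$ has an orthogonal partner in $\mathbf b$ and none in $\mathbf b'$, some $\mu$ has $\|o_\mu(a,\mathbf b)-o_\mu(a,\mathbf b')\|_\infty>2\varepsilon$.

Every decoder needs this condition. If it fails, an $\varepsilon$-accurate oracle may answer identically on the two lists.

**Proposition 5.2.** *Let a local reduction work at precision $\varepsilon$, and suppose that $\Delta=\ln(\varepsilon n/2^{p+2})>0$. Then its maps $q,k$, with suitable thresholds, form a gap embedding with gap $\Delta$.*

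The proposition gives nothing at precision $1/n$, where the counting reductions of [Li26, Section 4] operate.

### 5.2 The entry bound and the clause exponent

**Corollary 5.3.** *In the setting of Theorem B, put $p=\lfloor\gamma\log n\rfloor$. Every local reduction has entry bound $\Omega(\Lambda\sqrt{\log n})$, and spread $O(\log n)$ forces $\ln d=\Omega(\Lambda)$. Some local reduction in polylogarithmic dimension has entry bound $O(\Lambda_+\sqrt{\log n})$.*

*Proof.* Proposition 5.2 gives $\Delta=\Omega(\log n)$, so Corollary 3.5 gives both lower bounds.

For the upper bound, let $\theta$ be the lower bound in Lemma 4.1(ii), and let $\lambda=\ln(25n)/\theta$. In dimension $2d$ use the queries $\sqrt{2\lambda}\,(-u,\mathbf 1)$ and the keys $\sqrt{2\lambda}\,(v,\mathbf 0)$ with value 1. Add one key $(\mathbf 0,-\sqrt{2/\lambda}\,\ln5\cdot\mathbf 1)$ with value 0. The normalized logits are $-\lambda P_\mu$ and $-\ln5$. An orthogonal partner makes some output at least $5/6$. Without one, all outputs are at most $1/6$. □

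Here $\Lambda=\Theta((\log n)^{\min\{c_0-1,c_0/2\}})$ and $\Lambda_+=O(\Lambda\log\log n)$, which gives Theorem B.

### 5.3 Approximate closest pair

**Corollary 5.4.** *Let $1\le s\le2$ and $0<\delta\le1$, and let $f(\mu,a)$ and $g(\mu,b)$ be points of $\ell_s$. Suppose that disjoint pairs have distance at most 1 for some $\mu$, and intersecting pairs have distance at least $1+\delta$ for all $\mu$. Then $\delta=O(\Lambda^{-2})$. For $s=2$ and $p<D$, the gap $\delta=\Omega(\Lambda_+^{-2})$ is attained.*

*Proof.* By Schoenberg's theorem [Sch38], $\exp(-\|f-g\|_s^s)$ is an inner product of unit vectors. With threshold $1/e$, this is a gap embedding with $\sigma=1$ and $\Delta\ge\delta/(2e)$. Apply Corollary 3.5.

For the converse, pad $-u/\sqrt d$ and $v/\sqrt d$ from Lemma 4.1 to unit vectors, using two different new coordinates. Half their squared distance is $1+P_\mu$. □

## 6 Related work and open problems

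**Hardness of approximation in P.** Abboud, Rubinstein and Williams [ARW17] introduced reductions from Merlin–Arthur protocols. For closest pair, the gap was exponentially small in $c/\gamma$ in [Rub18], about $(\gamma/c)^6$ in [CW19], and about $(\gamma/c)^2$ in [AR23]. Abboud and Ron-Zewi ask for the exact dependence. Theorem C shows that the exponent 2 is final for vector-by-vector embeddings, even from OV, which is a special case of their exact inner product problem.

**Lower bounds for disjointness.** For $p=0$, the two ends of Theorem A(i) correspond to known results. The bound $\sigma/\Delta=\Omega(D)$ follows from the small-advantage bound of Braverman and Moitra [BM13]. The case $W=O(\Delta)$ corresponds to Razborov's quantum lower bound [Raz03].

With a proof from Merlin, the established method amplifies until the proof can be guessed and then applies a lower bound without Merlin. Klauck obtained $\Omega(D^{1/3})$ for quantum verifiers this way [Kla11], and Bun, Juvekar and King [BJK26] recently extended the method. Its natural tradeoff is $\sqrt\tau$, rather than $\min\{\sqrt D,\tau\}$. We amplify only to find a starting matrix, and the contradiction comes from the unamplified $L$.

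**Entanglement.** The flow is the modular flow of a bipartite pure state. That the width of the entanglement spectrum costs communication is due to Hayden and Winter [HW03] and Harrow and Lo [HL04]. Anshu, Harrow and Soleimanifar [AHS22] relate this width to spectral gaps. The test matrices in Lemma 3.3 use the local-unitary idea of Jain, Radhakrishnan and Sen [JRS03]. We know of no earlier use of the flow to produce intersecting pairs.

**Open Problem 1** (The logarithm)**.** For $p>\sqrt D$, is the least $\sigma/\Delta$ of order $\tau^2$, of order $\min\{D,\tau^2\ln^2(2+\tau)\}$, or in between?

**Open Problem 2** (High precision)**.** What replaces Theorem B at precision $1/n$ and below, where cancellation between values can substitute for a gap?

## A Roadmap of the appendix

Appendix B.1 proves the analytic facts about the flow. Appendices B.2 and B.3 use them to prove Lemmas 3.3 and 3.4, and Appendix B.4 combines the three lemmas into Theorem 3.1. Constants are fixed in the order $\delta_1,\kappa_1,\delta_2,\alpha$. Appendix C proves Lemma 4.1 and Proposition 5.2 and can be read separately. In each proof, a label ⟨1⟩j marks a claim, and the text below it justifies the claim.

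## B Proofs for Section 3

### B.1 A flow that almost commutes with every embedding

*Proof of Lemma 3.2.*

⟨1⟩1. Part (a) holds.

PROOF: $\psi_t=\sum_js_j(s_j^{\mathrm it}u_j)v_j^*$ is again a singular value decomposition. Decompositions of the blocks of a direct sum combine to one of the sum.

⟨1⟩2. Part (b) holds.

PROOF: The function $g(s)=s|s|^{\mathrm it}$, with $g(0)=0$, is $\sqrt2$-Lipschitz on $\mathbb R$. For Hermitian $K,K'$ with eigenpairs $(\lambda_j,e_j)$ and $(\lambda'_k,e'_k)$,
$$\|g(K)-g(K')\|^2=\sum_{j,k}|g(\lambda_j)-g(\lambda_k')|^2|\langle e_j,e_k'\rangle|^2\le2\|K-K'\|^2.$$
Take $K=\left(\begin{smallmatrix}0&\psi\\\psi^*&0\end{smallmatrix}\right)$, and define $K'$ likewise from $\phi$. The upper right block of $g(K)$ is $\psi_t$, and $\|K-K'\|^2=2\|\psi-\phi\|^2$.

⟨1⟩3. Part (c) holds.

PROOF: Let $\psi^{[z]}=\sum_js_j^{1+z}u_jv_j^*$ and $f(z)=\langle\phi^{[-\bar z]},\mathcal T\psi^{[z]}\rangle$. Then $f$ is entire, bounded on vertical strips, and $f(\mathrm it)=\Theta(t)$.

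On $\operatorname{Re}z=0$ we have $|f|\le4$. On $\operatorname{Re}z=\pm1$, one of $\psi^{[z]}$ and $\phi^{[-\bar z]}$ has trace norm at most 4 and the other is a contraction, so $|f|\le4\Gamma$. The three-lines theorem gives $|f(z)|\le4\Gamma^{|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1$. Hence $|f|\le4e$ on the disc of radius $1/\omega$ around $\mathrm it$. Apply Cauchy's estimates.

⟨1⟩4. Q.E.D.

PROOF: For (d), let $\xi$ be any unit matrix and take $\phi=\xi_{-t}$. The functions $u\mapsto\langle\phi_u,U\psi_uV\rangle$ and $u\mapsto\langle\phi_u,(U\psi V)_u\rangle$ agree at 0. Both have derivative $O(1)$, by (c) with $\Gamma=1$. At $u=t$ we get $|\langle\xi,U\psi_tV-(U\psi V)_t\rangle|=O(|t|)$. □

### B.2 The flow creates intersections

*Proof of Lemma 3.3.* Let $F$ be a sum of $R\le e^{\delta_1D}$ tiles, with $\delta_1\le10^{-3}$. View $\psi$ as a pure state of a row register $\mathsf A$ and a column register $\mathsf B$. Measuring them gives $(X,Y)$ with law $|\psi|^2\le R^2\Psi^2$.

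For $|J|=D/10$, let $\Phi$ be the direct sum of the column groups of $\psi$. Its rows are the pairs $(w,x)$, and
$$\Phi((w,x),y)=\psi(x,y)\,[y\cap J=w].$$
Then $\Phi_t$ is the corresponding direct sum for $\psi_{J,t}$. For $i\notin J$, split the rows by $x_i$ and the columns by $y_i$, and write
$$\Phi=\begin{pmatrix}A_i&B_i\\C_i&0\end{pmatrix},\qquad f_i=\|A_i^*B_i\|_1,\qquad M=[D]\setminus(J\cup\{i\}).$$
The rows of $A_i$ and $C_i$ are indexed by $(w,x_M,x_J)$. Call a unitary on these rows *safe* if it preserves $(w,x_M)$ and mixes only rows with $x_J\cap w=\emptyset$.

⟨1⟩1. For every such $J$, $\operatorname{avg}_{i\notin J}f_i\ge1/36$.

PROOF: The matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ has trace norm $\sqrt5$, and $\Psi$ is a scaled submatrix of its $D$-th tensor power. So $\|\psi\|_1\le R\,5^{D/2}N^{-1/2}2^{-D/3}$.

Jensen's inequality gives $H(\mathsf A)\le2\ln\|\psi\|_1$. Also $H(Y)\ge\ln N-2\ln R$. Given $Y$, the register $\mathsf A$ is pure, so
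$$H(Y|\mathsf A)=H(Y)-H(\mathsf A)\ge2\ln N+\tfrac{2D}3\ln2-D\ln5-4\ln R\ge0.12D.$$
Here we used $\ln N\ge D(\ln3-\frac23\ln2)-\ln(D+1)$ and $2\ln3-\frac23\ln2-\ln5>0.125$. The chain rule and subadditivity now give
$$\sum_{i\notin J}H(Y_i|\mathsf AY_J)\ge0.12D-|J|\ln2\ge D/20.$$

It remains to show that the $i$-th term is at most $2f_i$. Let $\rho=\Phi^*\Phi$, and let $\rho^0$ be its block-diagonal part with respect to $y_i$. The term equals $\operatorname{tr}\rho\ln\rho-\operatorname{tr}\rho^0\ln\rho^0$. The off-diagonal block of $\rho$ is $Z=A_i^*B_i$, so
$$\rho\preceq\rho':=\rho^0+(ZZ^*)^{1/2}\oplus(Z^*Z)^{1/2},\qquad\operatorname{tr}\rho'=1+2f_i.$$
Operator monotonicity of the logarithm and nonnegativity of KL give
$$\operatorname{tr}\rho\ln\rho\le\operatorname{tr}\rho\ln\rho'=\operatorname{tr}\rho^0\ln\rho'\le\operatorname{tr}\rho^0\ln\rho^0+\ln(1+2f_i).$$

⟨1⟩2. There are $J$ and safe unitaries $U_i$ such that $\zeta_i=\|U_iA_i-C_i\|$ satisfies $\operatorname{avg}_{i\notin J}\zeta_i^2\le60\delta_1$.

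PROOF: Fix a set $I$ of size $D/10+1$ with complement $M$. We have $H(X|Y)\ge\frac{2D}3\ln2-2\ln R$ and $H(X_M|Y)\le\mathbb E|M\setminus Y|\ln2$. Therefore
$$H(X_I|X_MY_I)\ge H(X_I|X_MY)\ge\mathbb E|I\setminus Y|\ln2-2\ln R.$$
On the submatrix with fixed $(x_M,y_I)$, the matrix $\Psi$ has rank at most 1, so $\psi$ has rank at most $R$. Conditioning also on $\mathsf B$ therefore lowers the entropy by at most $\ln R$. By subadditivity, the numbers
$$e(I,i)=\Pr[Y_i=0]\ln2-H(X_i|\mathsf BX_MY_I)$$
satisfy $\sum_{i\in I}e(I,i)\le3\ln R$.

Let $J=I\setminus\{i\}$. Submatrices with $y_i=1$ contribute nothing to $e(I,i)$, because they force $x_i=0$. In a submatrix with $y_i=0$, omit the zero rows where $x_J$ meets $y_J$. Let $A'$ and $C'$ be the halves with $x_i=0$ and $x_i=1$. Put $\rho_0=A'^*A'$, $\rho_1=C'^*C'$ and $\bar\rho=(\rho_0+\rho_1)/2$. The contribution to $e(I,i)$ is
$$\mathrm{KL}(\rho_0\oplus\rho_1\,\|\,\bar\rho\oplus\bar\rho)\ge\tfrac12\|\sqrt{\rho_0}-\sqrt{\rho_1}\|^2.$$
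Minimizing over unitaries,
$$\min_U\|UA'-C'\|^2=\operatorname{tr}(\rho_0+\rho_1)-2\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1\le\|\sqrt{\rho_0}-\sqrt{\rho_1}\|^2.$$
The direct sum of the minimizers, extended by the identity, is safe and gives $\zeta_i^2\le2e(I,i)$. For uniformly random $(J,i)$, the index $i$ is uniform in $I$ given $I$. So $\mathbb E\zeta_i^2\le6\ln R/|I|\le60\delta_1$, and some $J$ attains this bound.

⟨1⟩3. LET: $J$ be as in ⟨1⟩2. Fix $i\notin J$, and put
$$\phi=\begin{pmatrix}0&0\\0&U_iB_i\end{pmatrix},\qquad\tilde\Phi=\begin{pmatrix}A_i&B_i\\U_iA_i&0\end{pmatrix},\qquad\tilde\Theta(t)=\langle\phi_t,\tilde\Phi_t\rangle.$$
Then $\tilde\Theta(0)=0$ and $|\tilde\Theta'(0)|\ge f_i^2/2$.

PROOF: Now let $\rho=\tilde\Phi^*\tilde\Phi$, with block-diagonal part $\rho^0$. Both have trace at most 2 and kernel $\ker A_i\oplus\ker B_i$. We take logarithms on their common support.

The matrix $\phi_t$ stays in the lower right block, where $\tilde\Phi$ vanishes. So $\tilde\Theta(0)=0$ and $\tilde\Theta'(0)=\frac{\mathrm i}2\operatorname{tr}(\phi^*\tilde\Phi\ln\rho)$. Block multiplication gives $\phi^*\tilde\Phi+\tilde\Phi^*\phi=\rho-\rho^0$ and $\operatorname{tr}((\rho-\rho^0)\ln\rho^0)=0$. Therefore
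$$2\operatorname{Re}\operatorname{tr}(\phi^*\tilde\Phi\ln\rho)=\mathrm{KL}(\rho\|\rho^0)+\mathrm{KL}(\rho^0\|\rho)\ge\tfrac12\|\rho-\rho^0\|_1^2=2f_i^2.$$

⟨1⟩4. For $|t|\le1$, $\Theta(t)=\langle\phi_t,\Phi_t\rangle$ satisfies $|\Theta(t)|\ge|t|\big(f_i^2/2-O(\sqrt{\zeta_i}+|t|)\big)$.

PROOF: Both $\Theta$ and $\tilde\Theta$ vanish at 0 and have second derivative $O(1)$, by Lemma 3.2(c). By Lemma 3.2(b), they differ by at most $2\zeta_i$ on $[-1,1]$. Taylor's theorem gives $|\Theta'(0)-\tilde\Theta'(0)|\le2\zeta_i/u+O(u)$ for every $u\in(0,1]$. Since $\zeta_i\le2$, optimizing $u$ gives $O(\sqrt{\zeta_i})$. Use ⟨1⟩3 and Taylor's theorem again.

⟨1⟩5. LET: $\kappa=\|(1-\Pi)\Phi_t\|$, and let $E_i$ keep only the entries with $x\cap y=\{i\}$. Then $|\Theta(t)|\le\|E_i\Phi_t\|+O(|t|(\kappa+|t|))$.

PROOF: We have $\phi=U\Phi V$ for the contractions $U=\left(\begin{smallmatrix}0&0\\U_i&0\end{smallmatrix}\right)$ and $V=\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$. By Lemma 3.2(d), $\phi_t$ is within $\kappa+O(|t|)$ of $U(\Pi\Phi_t)V$.

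The matrix $\Pi\Phi_t$ is supported on disjoint pairs with $y\cap J=w$. Because $U_i$ is safe, $U(\Pi\Phi_t)V$ is supported on pairs with $x\cap y=\{i\}$. Hence $\|(1-E_i)\phi_t\|\le\kappa+O(|t|)$.

This remainder lies in the lower right block. That block of $\Phi$ is zero, so by Lemma 3.2(d) the same block of $\Phi_t$ has norm $O(|t|)$. Split $\Theta(t)$ according to $E_i$, and apply Cauchy–Schwarz with $\|\phi_t\|\le1$.

⟨1⟩6. Q.E.D.

PROOF: Let $|t|=D^{-1/2}$. The $E_i$ keep disjoint sets of intersecting pairs, so $\operatorname{avg}_{i\notin J}\|E_i\Phi_t\|\le\kappa/\sqrt{0.9D}=O(\kappa|t|)$. Average ⟨1⟩4 and ⟨1⟩5 over $i$ and divide by $|t|$. With ⟨1⟩1, ⟨1⟩2 and Jensen's inequality,
$$\frac1{2\cdot36^2}\le O\big(\kappa+\delta_1^{1/4}+D^{-1/2}\big).$$
The implied constant is absolute. For small $\delta_1$ and large $D$, this bounds $\kappa$ below by a positive constant. □

### B.3 Tame matrices

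*Proof of Lemma 3.4.*

⟨1⟩1. Part (a) holds.

PROOF: The claim for $\Psi$ is immediate. By Lemma 3.2(a), the blockwise flow preserves $\chi\chi^*$ and every column norm.

Write $F\circ\chi=\sum_{k\le R'}U_k\chi V_k$ with diagonal contractions $U_k,V_k$. Cauchy–Schwarz gives
$$(F\circ\chi)(F\circ\chi)^*\preceq R'\sum_kU_k\chi\chi^*U_k^*.$$
Insert the bound on $\chi\chi^*$ and repeat each term $R'$ times. Column norms grow by a factor of at most $R'$.

⟨1⟩2. LET: $\eta>0$ be so small that $[D]$ has at most $e^{\delta_1D/4}$ subsets of size at most $2\eta D$. Put $\delta_2=\min\{\eta^2,\delta_1/16\}$ and $R=\lceil e^{\delta_2D}\rceil$. Then $\chi=\sum_{j\le R}G_j\chi_j$, where $\chi_j\chi_j^*\preceq\Psi\Psi^*$ for each $j$.

PROOF: Let $K=(G_1\Psi\ \cdots\ G_R\Psi)$. Since $\chi\chi^*\preceq KK^*$, we have $\chi=KV$ for a contraction $V$. Put $\chi_j=\Psi V_j$, where $V_j$ is the $j$-th block of $V$.

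⟨1⟩3. There are coefficients with $|c_{j,S}(y)|\le\|\chi_j(\cdot,y)\|$ such that $\Pi\chi_j$ is within $2e^{-3\eta^2D}$ of the matrix
$$\Psi(x,y)\sum_{|S|\le2\eta D}(-1)^{|S\cap x|}\sqrt N\,c_{j,S}(y).$$

PROOF: Expand the columns in the orthonormal Fourier basis of $\{0,1\}^D$. Call a level *high* if it exceeds $D/6+\eta D$. Column $y$ of $\Psi$ has its Fourier mass spread uniformly over the subsets of $y$. By Hoeffding's inequality, the high part of $\Psi$ has norm at most $e^{-3\eta^2D}$. By ⟨1⟩2, so does the high part of $\chi_j$, and $\|\chi_j\|\le1$.

Let $\xi$ be column $y$ of $\chi_j$. On the subcube $x\cap y=\emptyset$, the functions $2^{-D/3}(-1)^{|S\cap x|}$ with $S\cap y=\emptyset$ are an orthonormal basis. The restriction of $\xi$ has the coefficients
$$c_{j,S}(y)=2^{-D/6}\sum_{S'\subseteq y}\hat\xi(S\cup S').$$
Set $c_{j,S}(y)=0$ if $S$ meets $y$.

For $|S|>2\eta D$, the terms with $|S'|\ge D/6-\eta D$ are high. The other sets $S'$ are at most an $e^{-6\eta^2D}$ fraction of the subsets of $y$. Cauchy–Schwarz on the two kinds of terms gives
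$$\Big(\sum_{|S|>2\eta D}|c_{j,S}(y)|^2\Big)^{1/2}\le\|\xi^{\rm high}\|+e^{-3\eta^2D}\|\xi\|.$$
Take the Euclidean norm over $y$.

⟨1⟩4. Q.E.D.

PROOF: Call $y$ *heavy* if $\sum_j\|\chi_j(\cdot,y)\|^2>R^4/N$. At most $N/R^3$ columns are heavy. By tameness, $\chi$ has norm at most $1/R$ on them. Let $F$ vanish on the heavy columns, and elsewhere put
$$F(x,y)=\sum_j\sum_{|S|\le2\eta D}G_j(x,x)(-1)^{|S\cap x|}\sqrt N\,c_{j,S}(y).$$
Each term is $R^2$ times a tile, so $F$ is a sum of at most $R^3e^{\delta_1D/4}\le e^{\delta_1D/2}$ tiles. Since $\Pi$ commutes with the $G_j$, the error is at most $2Re^{-3\eta^2D}+1/R\le3e^{-\delta_2D}$. □

### B.4 Iterating the flow

*Proof of Theorem 3.1.*

⟨1⟩1. ASSUME: $\omega=1+\ln\Gamma$ satisfies $\omega/\sqrt\theta<\alpha\Lambda$, for a sufficiently small constant $\alpha$. PROVE: a contradiction.

Since $\omega\ge1\ge\theta$, the assumption gives $D>\alpha^{-2}$, so $D$ is large. It also gives
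$$\omega^2/D\le\alpha^2\theta,\qquad\theta\ge1/D,\qquad(p+1)\,\omega/\sqrt\theta\le\alpha D.$$
Put $\lambda(\chi)=\langle\Pi\chi,L\circ\Pi\chi\rangle/\|\Pi\chi\|^2$, so that $\lambda(\chi)\le1$. Call a unit matrix $\chi$ *good* if $\|\Pi\chi\|\ge1/D$ and $\lambda(\chi)\ge\theta/4$.

⟨1⟩2. Some good matrix is $e^{\delta_2D/2}$-tame.

PROOF: Let $k=\lceil\sqrt{2/\theta}\,(p+\log D+5)\rceil$ and $F_0=T_k(1+L-\theta/2)$. Then $|F_0|\le1$ where $L\le\theta/2$. By (1), $F_0\ge2^{p+4}D$ where $L\ge\theta$, so $\|F_0\circ\Psi\|\ge16D$. Also $\nu(F_0)\le\nu_0:=(5\Gamma)^k$.

Write $F_0$ as $\nu_0$ times the mean of a random tile, and estimate this mean from $R=\lceil\nu_0^2\rceil$ independent samples. The estimate $F_1$ is a sum of $R$ tiles, and each entry has variance at most 1. So some outcome has $\|(F_1-F_0)\circ\Psi\|\le1$.

Let $\chi=F_1\circ\Psi/\|F_1\circ\Psi\|$. Its part on $\{L\le\theta/2\}$ has norm at most $2/(15D)$. Hence $\lambda(\chi)\ge\theta/2-2(2/(15D))^2\ge\theta/4$. By Lemma 3.4(a), $\chi$ is $R^2$-tame, and
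$$\ln R^2=O(k\omega)=O(\alpha D+\sqrt D\log D)\le\delta_2D/2.$$

⟨1⟩3. There is a sum $Q$ of at most $e^{D^{2/3}}$ tiles with $Q=1$ on disjoint pairs and $|Q|\le D^{-5}$ elsewhere.

PROOF: Let $r=\lceil\sqrt D(5\log D+1)\rceil$ and $g(z)=T_r(1+(1-z)/D)/T_r(1+1/D)$. Then $g(0)=1$, and $|g|\le D^{-5}$ on $[1,D]$ by (1). Put $Q(x,y)=g(|x\cap y|)$.

Newton's formula gives $Q=\sum_{|S|\le r}c_{|S|}[S\subseteq x][S\subseteq y]$, where $c_j$ is the $j$-th difference of $g$ at 0. Since $|c_j|\le2^j$, at most $(2D+2)^r\le e^{D^{2/3}}$ tiles suffice.

⟨1⟩4. Let $\chi$ be good and $R$-tame, with $R\le e^{\delta_2D}$. Then some good, $e^{3D^{2/3}}R$-tame matrix $\chi'$ has $\lambda(\chi')\ge(1+\kappa_1^2/8)\lambda(\chi)$.

PROOF: Let $\psi=\Pi\chi/\|\Pi\chi\|$ and $\varphi=Q\circ\chi/\|Q\circ\chi\|$. Then $\|\varphi-\psi\|\le2D^{-4}$. Since $\|Q\circ\chi\|\ge1/D$, Lemma 3.4(a) shows that $\varphi$ is $e^{3D^{2/3}}R$-tame.

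By Lemma 3.4(b), $\psi$ is within $6De^{-\delta_2D}$ of a unit matrix $F\circ\Psi$, where $F$ is a sum of at most $2De^{\delta_1D/2}\le e^{\delta_1D}$ tiles. Lemmas 3.3 and 3.2(b) give $J$ with
$$\|(1-\Pi)\varphi_{J,t}\|\ge\kappa_1/2\qquad\text{for both }t=\pm D^{-1/2}.$$

Let $\Theta(t)=\langle\varphi_{J,t},L\circ\varphi_{J,t}\rangle$, which is real. Apply Lemma 3.2(c) to the direct sum of the column groups of $\varphi$, with $\mathcal T$ multiplying entry $((w,x),y)$ by $L(x,y)$. It gives $|\Theta''|=O(\omega^2)$. Choose the sign of $t$ so that $t\Theta'(0)\ge0$. Then
$$\Theta(t)\ge\lambda(\chi)-4D^{-4}-O(\omega^2/D)\ge(1-O(\alpha^2))\lambda(\chi).$$

Take $\chi'=\varphi_{J,t}$. It is a unit matrix, as tame as $\varphi$. Because $L\le0$ on intersecting pairs, $\lambda(\chi')\|\Pi\chi'\|^2\ge\Theta(t)$. This gives $\|\Pi\chi'\|^2\ge\theta/8\ge D^{-2}$. Together with $\|\Pi\chi'\|^2\le1-\kappa_1^2/4$, it also gives the claimed growth for small $\alpha$.

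⟨1⟩5. Q.E.D.

PROOF: Start from ⟨1⟩2 and apply ⟨1⟩4 repeatedly. Since $\theta\ge1/D$, the value $\lambda$ exceeds 1 after $O(\log D)$ rounds. During these rounds, the logarithm of the tameness parameter stays below $\delta_2D/2+O(D^{2/3}\log D)\le\delta_2D$, so every round is permitted. This contradicts $\lambda\le1$. □

## C Proofs for Sections 4 and 5

### C.1 Embeddings that meet the bound

*Proof of Lemma 4.1.* Let $s=\lceil C\tau\ln(2+\tau)\rceil$ for a large constant $C$. If $s^2>D$, then $P_\mu=|a\cap b|/D$ works. Otherwise $p\ge1$ and $s=O(\Lambda_+)$. Pad the inputs with zeros to length $ms$, where $m=\lceil D/s\rceil$.

⟨1⟩1. Arrange the coordinates in an $m\times s$ array, uniformly at random, four times independently. With probability at least $0.9$, every nonempty set of size at most $m/(100s)$ meets some row of some array in exactly one element.

PROOF: If a set of size $z$ meets no row of an array exactly once, it lies within $j=\lfloor z/2\rfloor$ rows. This has probability at most $\binom mj(j/m)^z\le(ez/(2m))^{z/2}$. Take the fourth power and multiply by the bound $(ems/z)^z$ on the number of sets. The result is $(e^3zs/(4m))^z\le(e^3/400)^z$, and its sum over $z\ge1$ is below $0.1$.

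⟨1⟩2. LET: $\hat a_{k,j}$ be the encoding under $\mathcal C$ of column $j$ of $a$ in array $k$, and likewise $\hat b_{k,j}$. For $k\le4$, $r\le m'$ and $f,g\in\mathbb F$, define the counter
$$z_{k,r,f,g}(a,b)=\sum_{j\le s}[\hat a_{k,j}(r)=f]\,[\hat b_{k,j}(r)=g].$$
The index $\mu$ lists a claimed value in $\{0,\dots,s\}$ for each counter. It fits into $p$ bits.

PROOF: It takes $O((D/s)\log s)=O((p+1)\log C/C)$ bits.

⟨1⟩3. LET: $\mu$ be *admissible* if, for each $k$, the word $(\sum_{f,g}\mu_{k,r,f,g}\,fg)_r$ lies in $\mathcal C_\star$ and vanishes on the $m$ systematic positions. Read every other index as the all-zero list, which is admissible. Put
$$P_\mu=\frac{|a\cap b|}{8ms}+\frac18\operatorname*{avg}_{k,r,f,g}\Big(\frac{z_{k,r,f,g}-\mu_{k,r,f,g}}s\Big)^2\in[0,1].$$
Then (i) and (ii) hold.

PROOF: The true counters give the words $\sum_j\hat a_{k,j}\circ\hat b_{k,j}\in\mathcal C_\star$. Their systematic entries count $a\cap b$ in each row, in $\mathbb F$. So for a disjoint pair the true counters are admissible and give $P_\mu=0$.

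If $|a\cap b|>m/(100s)$, the first term is $\Omega(s^{-2})$. If the intersection is smaller but nonempty, then by ⟨1⟩1 some true word has a systematic entry 1. It differs from the claimed word in at least $m'/10$ positions, and each such position has a wrong counter. So the second term is $\Omega(s^{-2})$.

⟨1⟩4. Q.E.D.

PROOF: Expanding a square gives an average over $s^2$ pairs $(j,j')$ of sums of four real tiles, whose key factors do not depend on $\mu$. After repeating terms, $P_\mu$ is a uniform average of $\mathrm{poly}(D)$ real tiles. Their factors are the entries of $u$ and $v$. The codes are explicit, so all entries are computable in polynomial time. □

### C.2 Local reductions are gap embeddings

*Proof of Proposition 5.2.*

⟨1⟩1. LET: for $a\ne\emptyset$, $b_\mu$ maximize $\ell_\mu(a,\cdot)$ among the sets that meet $a$, and $h(\mu,a)=\ell_\mu(a,b_\mu)+\Delta$. Put $h(\mu,\emptyset)=\min_b\ell_\mu(\emptyset,b)$. Then (G2) holds, and so does (G1) for $a=\emptyset$.

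⟨1⟩2. ASSUME: (G1) fails for a disjoint pair $(a,b)$. PROVE: two lists violate Definition 5.1.

PROOF: Since $\Delta>0$, we have $n>2^{p+2}$. Choose $n-1$ sets that meet $a$, with each $b_\mu$ occurring at least $n/2^{p+1}$ times. Append $b$ to obtain $\mathbf b$, or append a set that meets $a$ to obtain $\mathbf b'$.

In every copy, and for both lists, the last key has attention weight at most $e^\Delta2^{p+1}/n=\varepsilon/2$. Deleting it moves the output by at most $\varepsilon$. After the deletion the two instances coincide. So $\|o_\mu(a,\mathbf b)-o_\mu(a,\mathbf b')\|_\infty\le2\varepsilon$ for all $\mu$.

⟨1⟩3. Q.E.D.

PROOF: By ⟨1⟩1 and ⟨1⟩2. □
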